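# Optimal positive bases without orthogonality assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each size $s$ between $n+1$ and $2n$, Hare, Jarry-Bolduc and Planiden found a positive basis of $\mathbb R^n$ with maximal cosine measure among those that split into pairwise orthogonal minimal positive bases. They conjectured that the orthogonality assumption can be removed, and further that their basis is optimal among all positive bases. We prove the first conjecture for every $n$ and $s$, over a larger class that allows non-zero critical vectors. We prove the second conjecture in every dimension for $s=2n-1$ and $s=2n-2$, and for every size when $n\le 6$. In all these cases, the optimal basis is unique up to an orthogonal transformation.

**Keywords:** Positive basis · Cosine measure · Critical vector · Spherical covering

## 1 Introduction

The theory of positive bases goes back to Davis [3]. A positive basis of $\mathbb R^n$ has $s$ vectors, where $n+1\le s\le 2n$. Shephard [10] described positive bases through their linear dependences. Romanowicz [9] showed that each one is a union of $s-n$ minimal positive bases of subspaces, shifted by so-called critical vectors.

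In derivative-free optimization, positive bases supply the directions polled by direct search methods, whose guarantees improve with the *cosine measure* of those directions [2]. Maximizing this measure amounts to covering the unit sphere by $s$ equal caps of least radius.

Nævdal [8] solved the problem for positive bases of sizes $n+1$ and $2n$. Hare, Jarry-Bolduc and Planiden [5] considered three classes $\Omega^+\subseteq\Omega\subseteq\mathcal P$. Here $\mathcal P$ contains all positive bases of size $s$, the members of $\Omega$ have zero critical vectors, and those of $\Omega^+$ also have orthogonal subspaces. Their main theorem states that a union $\mathring{\mathbb D}_{n,s}$ of regular simplices of nearly equal dimensions is optimal over $\Omega^+$. They proved optimality over $\Omega$ for $(n,s)=(3,5)$, and conjectured optimality over $\Omega$ and over $\mathcal P$ in general.

For arbitrary sets of unit vectors, Böröczky and Wintsche [1] settled the case $s=n+2$ and conjectured that the same configuration is optimal up to $s=2n$. Recently, Ivanov [7] settled $s=2n$ by proving that the cosine measure of a positive spanning set satisfies $\operatorname{cm}^{-2}\ge n+\frac{\pi}{4}(2n-s)$. This bound is attained only when $s=2n$.

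In this paper, we extend the main theorem of [5] in two ways.

* For **every** $n$ and $s$, the basis $\mathring{\mathbb D}_{n,s}$ is the unique optimum over $\Omega$. It remains so if we admit all sets in an explicit neighbourhood of $\Omega$, or arbitrary critical vectors when the subspaces appear in order of non-decreasing dimension (Theorem 8).
* For $s\ge 2n-2$, it is the unique optimum over **all** positive bases (Theorem 15). For $n\ge4$, the sharp bounds are $\operatorname{cm}^{-2}\ge n+2$ when $s=2n-1$, and $\operatorname{cm}^{-2}\ge n+4$ when $s=2n-2$.

As a consequence, the problem over $\mathcal P$ is completely solved for $n\le 6$. We do not prove the conjecture over $\mathcal P$ for all $n$ and $s$.

Two ideas are borrowed. Following Ivanov [7], we select a vertex of the polar polytope with a random linear objective, and complete a square against a conditional mean of that objective. Our objective is built from exponential rather than Gaussian variables. This allows the conditioning argument that Dyer, Frieze and McDiarmid [4] introduced for linear programs with random costs.

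Section 2 collects definitions and background. Section 3 proves a weighted inequality and then the two theorems. Section 4 describes what is left open.

## 2 Preliminaries

Throughout, $\mathbb S=[d_1\ \cdots\ d_s]$ is a set of distinct unit vectors in $\mathbb R^n$, also viewed as a matrix. We assume $n+1\le s\le 2n$ and write $q=s-n$.

**Definition 1 (Positive basis and cosine measure).** Let $\operatorname{pspan}(\mathbb S)$ be the set of non-negative combinations of $\mathbb S$. We call $\mathbb S$ a *positive spanning set* if $\operatorname{pspan}(\mathbb S)=\mathbb R^n$. It is a *positive basis* if, in addition, no $d_i$ is a non-negative combination of the others. A positive basis of an $m$-dimensional space is *minimal* if it has $m+1$ vectors. The *cosine measure* is
$$\operatorname{cm}(\mathbb S)=\min_{\|u\|=1}\max_i d_i^\top u .$$

From now on, $\mathbb S$ is a positive spanning set. We put
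$$P=\{x\in\mathbb R^n: d_i^\top x\le 1\text{ for all }i\},\qquad R=\max_{x\in P}\|x\|.$$

**Lemma 2** [6, Section 3]. *The set $P$ is a polytope, and $\operatorname{cm}(\mathbb S)=1/R$.*

Indeed, the ray through a unit vector $u$ leaves $P$ at distance $1/\max_i d_i^\top u$. Next, we recall the classes studied in [5].

**Definition 3 (The sets $\Omega$ and $\Omega^+$).** Consider partitions of the form
$$\mathbb S=\mathbb E_1\cup(\mathbb E_2+c_1)\cup\dots\cup(\mathbb E_q+c_{q-1}),\tag{1}$$
where $\mathbb R^n=L_1\oplus\dots\oplus L_q$, $\dim L_j=m_j\ge1$, and $c_j\in L_1\oplus\dots\oplus L_j$. Each $\mathbb E_j$ is a minimal positive basis of $L_j$, not necessarily of unit vectors. The set $\mathbb S$ is in $\Omega$ if it has such a partition with all $c_j=0$. It is in $\Omega^+$ if, moreover, the $L_j$ are pairwise orthogonal.

Every positive basis has a partition (1), in which the $c_j$ are its *critical vectors* [9, Theorem 1].

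Call $\mathbb S$ *regular* if it is in $\Omega^+$ and each $\mathbb E_j$ is the vertex set of a regular simplex centred at the origin. Then $P$ is an orthogonal product of regular simplices with inradius $1$ and circumradii $m_j$, so $R^2=\sum_j m_j^2$.

Write $n=qm+r$ with $0\le r<q$. Over integers $m_1,\dots,m_q$ with sum $n$, the least value of $\sum_j m_j^2$ is
$$\tau=\tau(n,s)=(q-r)m^2+r(m+1)^2 .$$
It is attained exactly when the $m_j$ differ by at most one. The regular set with these dimensions is denoted $\mathring{\mathbb D}_{n,s}$. Its cosine measure is $\tau^{-1/2}$.

**Definition 4 (Dominated set).** The set $\mathbb S$ is *dominated* if either $\operatorname{cm}(\mathbb S)<\tau^{-1/2}$, or $\mathbb S$ is an orthogonal image of $\mathring{\mathbb D}_{n,s}$.

The polytope $P$ may have degenerate vertices, so we perturb it. For $h\in\mathbb R^s$, let $P_h=\{x:d_i^\top x\le h_i\text{ for all }i\}$. Call $h$ *generic* if no $n+1$ of the hyperplanes $d_i^\top x=h_i$ have a common point. Generic vectors are dense, since any $n+1$ of the $d_i$ are linearly dependent.

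**Lemma 5.** *Let $h$ be generic and sufficiently close to $(1,\dots,1)$. Let $\mathcal I$ be the family of index sets of the constraints that are tight at the vertices of $P_h$. Then the following hold.*

*(a) Each $I\in\mathcal I$ indexes a basis of $\mathbb R^n$. The point $v_I$ defined by $d_i^\top v_I=1$ for $i\in I$ lies in $P$.*

*(b) The cones $\operatorname{pspan}\{d_i:i\in I\}$, $I\in\mathcal I$, cover $\mathbb R^n$ and have disjoint interiors.*

*(c) If $i\in I\in\mathcal I$, then there is $j\notin I$ such that $(I\setminus\{i\})\cup\{j\}\in\mathcal I$, and $d_i,d_j$ lie strictly on opposite sides of $\operatorname{span}\{d_l:l\in I\setminus\{i\}\}$.*

*(d) Every index belongs to some $I\in\mathcal I$.*

*Proof.* By genericity, exactly $n$ constraints are tight at each vertex of the polytope $P_h$. There are finitely many bases, and a basic solution that is infeasible for $P$ stays infeasible under a small perturbation. This gives (a). The cones in (b) are the normal cones at the vertices of $P_h$.

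For (c), follow the edge on which constraint $i$ is released until a new constraint $j$ becomes tight. The edge direction $u$ is orthogonal to $d_l$ for $l\in I\setminus\{i\}$, and $d_i^\top u<0<d_j^\top u$.

Finally, $d_l^\top d_i<1$ for $l\ne i$, so $h_id_i\in P_h$. Thus the face of $P_h$ on which constraint $i$ is tight is non-empty and contains a vertex. This gives (d). ∎

We fix one such $h$, and the corresponding family $\mathcal I$, for the rest of the paper.

## 3 Main Results

We begin with a lower bound on $R$ in which each vector carries its own weight. The weights will let us treat simplices of different dimensions at the same time.

**Proposition 6 (Weighted inequality).** *Let $w_1,\dots,w_s>0$, and define*
$$W(I)=2\sum_{i\in I}w_i-\sum_{j\notin I}w_j^2 .$$
*Then $R^2\ge\min_{I\in\mathcal I}W(I)$. If equality holds, then $\mathbb S$ is regular.*

*Proof.* Let $\xi_1,\dots,\xi_s$ be independent exponential random variables with mean $1$, and set
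$$Y=\sum_{i=1}^s w_i(\xi_i-1)d_i .$$
Then $\mathrm E\|Y\|^2=\sum_i w_i^2$. Since $\mathbb S$ is positive spanning, $Y$ has a density and lies in each non-empty open set with positive probability. By Lemma 5(b), almost surely $Y$ is interior to the cone of exactly one $\hat I\in\mathcal I$. Each member of $\mathcal I$ occurs with positive probability.

Fix $I\in\mathcal I$. For $j\notin I$, write $d_j=-\sum_{i\in I}M^I_{ji}d_i$. Then
$$Y=\sum_{i\in I}w_i(\xi_i-\theta_i)d_i,\qquad \theta_i=1+\frac1{w_i}\sum_{j\notin I}M^I_{ji}w_j(\xi_j-1).$$
Thus $\hat I=I$ exactly when $\xi_i>\theta_i$ for all $i\in I$.

Condition on this event and on $(\xi_j)_{j\notin I}$, which fixes the $\theta_i$. Write $\theta^\pm=\max\{\pm\theta,0\}$. As the exponential law is memoryless, the variables $\varepsilon_i=\xi_i-\theta_i^+$, $i\in I$, are conditionally independent and exponential with mean $1$. Moreover,
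$$Y=z+\sum_{i\in I}w_i(\varepsilon_i-1)d_i,\qquad z=\sum_{i\in I}w_i(1+\theta_i^-)d_i .$$
So the conditional mean of $\|Y\|^2$ is $\|z\|^2+\sum_{i\in I}w_i^2$.

Now regard $z$ and the $\theta_i$ as random, with $I=\hat I$. Averaging gives $\mathrm E\|z\|^2=\mathrm E\sum_{j\notin\hat I}w_j^2$. Also, $v_{\hat I}^\top z=\sum_{i\in\hat I}w_i(1+\theta_i^-)$. Expanding $\|v_{\hat I}-z\|^2$ yields
$$\mathrm E\big[\|v_{\hat I}\|^2-W(\hat I)\big]=\mathrm E\|v_{\hat I}-z\|^2+2\,\mathrm E\sum_{i\in\hat I}w_i\theta_i^-\ \ge 0.\tag{2}$$
Since $\|v_{\hat I}\|\le R$, the inequality follows.

Suppose equality holds. Then both terms on the right of (2) vanish. For any $I\in\mathcal I$ and any values of $(\xi_j)_{j\notin I}$, the event $\hat I=I$ has positive conditional probability. Hence each affine function $\theta_i$ is non-negative on the whole non-negative orthant. Therefore
$$M^I_{ji}\ge0\quad\text{and}\quad v_I=\sum_{i\in I}w_id_i\qquad\text{for all }I\in\mathcal I.\tag{3}$$

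We first show that $\mathbb S\in\Omega$. Fix $I\in\mathcal I$. Given $i\in I$, take $j$ as in Lemma 5(c) and put $I'=(I\setminus\{i\})\cup\{j\}$. Then $M^I_{ji}>0$. For $l\notin I\cup\{j\}$, a change of basis gives $M^{I'}_{lj}=-M^I_{li}/M^I_{ji}$, so (3) forces $M^I_{li}=0$.

Consequently, the blocks $\{j\}\cup\{i\in I:M^I_{ji}>0\}$, $j\notin I$, partition the indices. Each has at least two elements and indexes a minimal positive basis of its span, and these spans form a direct sum. The bases contained in $\mathbb S$ are obtained by omitting one index from each block. Their cones have disjoint interiors, so by Lemma 5(b) they all belong to $\mathcal I$.

Put $u_i=w_id_i$. Let $i\ne i'$ lie in a block $A$, and let $l\notin\{i,i'\}$. There are two members of $\mathcal I$ that contain $l$ and differ by exchanging $i$ and $i'$. By (3),
$$u_l^\top(u_i-u_{i'})=0.\tag{4}$$
Choose $\lambda_i>0$ with $\sum_{i\in A}\lambda_iu_i=0$ and $\sum_{i\in A}\lambda_i=1$. Then $u_{i'}=\sum_{i\in A}\lambda_i(u_{i'}-u_i)$, so (4) shows that different blocks are orthogonal.

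Equation (4) also shows that $u_l^\top u_i$ has a common value $-\gamma$ for distinct $l,i\in A$. Hence $\lambda_lw_l^2=(1-\lambda_l)\gamma$ for $l\in A$, and in particular $\gamma>0$. For $i\in A$ and a member $I$ of $\mathcal I$ containing $i$, the equation $u_i^\top v_I=w_i$ reads
$$w_i^2-(|A|-2)\gamma=w_i .$$
This equation has only one positive root. So $w_i$ is constant on $A$, and then so is $\lambda_i$. The vectors $d_i$, $i\in A$, therefore sum to zero and have equal pairwise dot products. Thus $\mathbb S$ is regular. ∎

The next proposition is the form in which we use this inequality.

**Proposition 7 (Partition criterion).** *Let $A_1,\dots,A_q$ partition $\{1,\dots,s\}$, with $|A_j|=m_j+1$ and $1\le m_1\le\dots\le m_q$. Suppose that, whenever $m_j<m_{j+1}$, every $I\in\mathcal I$ omits at least $j$ indices of $A_1\cup\dots\cup A_j$. Then $R^2\ge\sum_jm_j^2$, and $\mathbb S$ is dominated.*

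*Proof.* Take $w_i=m_j$ for $i\in A_j$. Let $\kappa_j=m_j^2+2m_j$ and, for $I\in\mathcal I$, let $\ell_j=|A_j\setminus I|$. Since $\sum_j\ell_j=q$, summation by parts gives
$$W(I)=\sum_{j=1}^qm_j^2-\sum_{j=1}^q(\ell_j-1)\kappa_j=\sum_{j=1}^qm_j^2+\sum_{j=1}^{q-1}(\ell_1+\dots+\ell_j-j)(\kappa_{j+1}-\kappa_j).$$
Every term of the last sum is non-negative. By Proposition 6,
$$R^2\ge\min_{I\in\mathcal I}W(I)\ge\sum_jm_j^2\ge\tau .$$
If $R^2=\tau$, then equality holds in Proposition 6, so $\mathbb S$ is regular. A regular set with $R^2=\tau$ is an orthogonal image of $\mathring{\mathbb D}_{n,s}$. ∎

### 3.1 Optimality for every size

Our first theorem makes no assumption on the angles between subspaces.

**Theorem 8.** *Let $n+1\le s\le2n$, and let $\mathbb S$ be a positive spanning set of $s$ unit vectors in $\mathbb R^n$. Suppose that one of the following holds.*

*(i) The set $\mathbb S$ can be split into $s-n$ subsets, none of which is contained in a facet of $\operatorname{conv}(\mathbb S)$.*

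*(ii) The set $\mathbb S$ can be split into $s-n$ subsets, each of whose convex hulls contains a point of norm less than $\tau^{-1/2}$.*

*(iii) The set $\mathbb S$ has a partition (1) with $m_1\le\dots\le m_q$ and arbitrary vectors $c_j$.*

*Then $\operatorname{cm}(\mathbb S)\le\tau^{-1/2}$, with equality if and only if $\mathbb S$ is an orthogonal image of $\mathring{\mathbb D}_{n,s}$.*

*Proof.* (i) By Lemma 5(a), the vectors indexed by any $I\in\mathcal I$ lie in a facet of $\operatorname{conv}(\mathbb S)$. So $I$ omits an index from each subset. By Lemma 5(d), each subset has at least two elements. Order the subsets by size and apply Proposition 7.

(ii) We may assume $R^2\le\tau$. Each facet lies in a hyperplane $\{y:v^\top y=1\}$ with $v\in P$, so all its points have norm at least $1/R\ge\tau^{-1/2}$. Hence (i) holds.

(iii) The first $j$ parts of (1) contain $m_1+\dots+m_j+j$ vectors in a subspace of dimension $m_1+\dots+m_j$. Any basis omits at least $j$ of them, so Proposition 7 applies. ∎

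**Corollary 9 (Optimality over $\Omega$).** *For all $n+1\le s\le 2n$, the optimal positive bases over $\Omega$ are exactly the orthogonal images of $\mathring{\mathbb D}_{n,s}$. The following positive spanning sets of $s$ unit vectors are also dominated:*

*(a) those with a partition (1) in which $\|c_j\|<\tau^{-1/2}$ for all $j$;*

*(b) those obtained from a member of $\Omega$ by moving each vector a distance less than $\tau^{-1/2}$.*

*Proof.* The convex hull of a minimal positive basis contains the origin. Thus condition (ii) of Theorem 8 holds in every case. ∎

Corollary 9 proves the conjecture of [5] that the subspaces of an optimal basis over $\Omega$ are orthogonal. Part (b) also shows that, up to orthogonal transformations, $\mathring{\mathbb D}_{n,s}$ is a strict local maximizer of the cosine measure among all sets of $s$ unit vectors.

### 3.2 Optimality over $\mathcal P$

We now remove all structural assumptions when $s\ge2n-2$. Let $K=\{\lambda\in\mathbb R^s:\mathbb S\lambda=0\}$, a space of dimension $q$. Let $\phi_i\in K^*$ be the functional $\lambda\mapsto\lambda_i$. Since $\mathbb S$ is positive spanning, $K$ contains a vector with all entries positive. So the $\phi_i$ are non-zero and generate a pointed cone of dimension $q$.

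Call two indices *twins* if their functionals are proportional. The factor is then positive. Being twins is an equivalence relation with at least $q$ classes.

**Lemma 10.** *If there are at most $q+1$ twin classes, or if $q=2$, then $\mathbb S$ is dominated.*

The case $q=2$ recovers the result of [1].

*Proof.* Put $\phi=\sum_ih_i\phi_i$. Let $I\in\mathcal I$, with corresponding vertex $x$ of $P_h$. The functionals $\phi_j$, $j\notin I$, form a basis of $K^*$, because no non-zero element of $K$ is supported on $I$. Since $\sum_i(d_i^\top x)\phi_i=0$, we have
$$\phi=\sum_{j\notin I}(h_j-d_j^\top x)\phi_j,\tag{5}$$
and all these coefficients are positive.

We construct a partition into $q$ blocks such that each $I\in\mathcal I$ omits exactly one index from each block. By Lemma 5(d), the blocks then have at least two elements, and Proposition 7 applies.

If $q=2$, then by (5) the two omitted functionals lie strictly on opposite sides of the line $\mathbb R\phi$. Take the indices on one open side as the first block, and the rest as the second.

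If there are $q$ twin classes, take them as the blocks.

If there are $q+1$ classes, choose a functional $\phi_A$ from each class $A$. The solutions of $\sum_At_A\phi_A=\phi$ form a line in $\mathbb R^{q+1}$. This line contains a point with all entries positive, because $h>0$. It therefore meets the boundary of the non-negative orthant in at most two points. By (5), each $I\in\mathcal I$ gives such a point, whose only zero entry is at the class contained in $I$. So there are two classes $A,A'$ such that this class is always $A$ or $A'$. Take $A\cup A'$ and the other classes as the blocks. ∎

The next lemma describes the positive bases that remain. Its first step is part of Shephard's description of positive bases [10].

**Lemma 11.** *Let $\mathbb S$ be a positive basis with $s\ge2n-2$ and more than $q+1$ twin classes. Then $n=q+2$ and $q\ge2$. Moreover, the vectors can be labelled $d_1,d_2,p_1,p_1',\dots,p_q,p_q'$ so that $d_1,d_2,p_1,\dots,p_q$ is a basis of $\mathbb R^n$ and*
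$$e_j:=\mu_jp_j+(1-\mu_j)p_j'=-a_jd_1-b_jd_2,\qquad 0<\mu_j<1,\quad a_j,b_j\ge0.\tag{6}$$

*Proof.* The cone generated by the $\phi_i$ has $N\ge q$ extreme rays. Suppose that one of them contains $\phi_i$ for only one index $i$. Then $\phi_i$ is not a non-negative combination of the other functionals. By Farkas' lemma, some $\lambda\in K$ has $\lambda_i<0$ and all other entries non-negative. This makes $d_i$ a non-negative combination of the other vectors, a contradiction.

So each extreme ray gives a class with at least two elements, and there are at most $s-N$ classes. The assumption $s\ge2n-2$ means $s\le2q+2$. As there are at least $q+2$ classes, we must have $s=2q+2$ and $N=q$, and the classes are $q$ pairs on the extreme rays and two singletons. Also $q\ge2$, since there is only one class when $q=1$.

Choose one functional from each pair. These form a basis of $K^*$ in which every $\phi_i$ has non-negative coordinates. The $j$th vector of the dual basis is thus a non-negative element of $K$ that is positive on the $j$th pair and zero on the other pairs. Rescaling it gives (6). By (6), the $n$ vectors $d_1,d_2,p_1,\dots,p_q$ span $\mathbb R^n$. ∎

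In the setting of Lemma 11, let $L=\operatorname{span}\{d_1,d_2\}$ and $T_j(x)=1-e_j^\top x$. Note that $\|e_j\|<1$, because $p_j\ne p_j'$. Define
$$\Pi=\{x\in L:\ d_1^\top x\le1,\ d_2^\top x\le1,\ T_j(x)\ge0\text{ for all }j\},$$
$$\Psi(x)=\|x\|^2+\sum_{j=1}^q\left(\frac{T_j(x)^2}{1-\|e_j\|^2}-1\right).$$
We say that the $j$th pair is *binding* if $T_j$ vanishes somewhere on $\Pi$.

**Example 12.** Let $d_1,d_2,f_1,f_2,f_3$ be an orthonormal basis of $\mathbb R^5$. Take $e_1=-\frac12d_1$, $e_2=-\frac12d_2$ and $e_3=-\frac13(d_1+d_2)$, and let $p_j,p_j'=e_j\pm\sqrt{1-\|e_j\|^2}\,f_j$. Together with $d_1,d_2$, these vectors form a positive basis of size $8$. Here $\Pi$ is a pentagon, and all three pairs are binding.

To handle such bases, we reduce the problem to the plane.

**Lemma 13 (Reduction to a polygon).** *For every $x\in\Pi$, we have $R^2\ge q+\Psi(x)$. In particular, $\Pi$ is bounded.*

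*Proof.* Write $T_j=T_j(x)$. Let $\eta_1,\dots,\eta_q$ be independent, with $\eta_j=T_j/\mu_j$ with probability $\mu_j$ and $\eta_j=0$ otherwise. Then $\eta_j$ has mean $T_j$ and variance $T_j^2(1-\mu_j)/\mu_j$. Define a random vector $v$ by
$$d_1^\top v=d_1^\top x,\qquad d_2^\top v=d_2^\top x,\qquad p_j^\top v=1-\eta_j\quad(1\le j\le q).$$
The orthogonal projection of $v$ onto $L$ is $x$. By (6), $(1-\mu_j)(1-p_j'^\top v)=T_j-\mu_j\eta_j\ge0$. Hence $v\in P$.

Let $u_j$ be the vector dual to $p_j$ in the basis $d_1,d_2,p_1,\dots,p_q$. Then $v=\mathrm Ev-\sum_j(\eta_j-T_j)u_j$ and $\|\mathrm Ev\|\ge\|x\|$. By independence,
$$R^2\ge\mathrm E\|v\|^2\ge\|x\|^2+\sum_jT_j^2\,\frac{1-\mu_j}{\mu_j}\,\|u_j\|^2 .$$
Since $p_j$ and $p_j'$ are unit vectors, $1-\|e_j\|^2=\mu_j(1-\mu_j)\|p_j-p_j'\|^2$. Therefore
$$\|p_j-e_j\|^2=\frac{1-\mu_j}{\mu_j}\,(1-\|e_j\|^2).$$
Finally, $u_j^\top(p_j-e_j)=1$, so $\|u_j\|\ge1/\|p_j-e_j\|$. The result follows. ∎

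**Lemma 14.** *If at least three pairs are binding, then $\max_\Pi\Psi>6$.*

*Proof.* Let $g=d_1^\top d_2$, and use the coordinates $y_i=-d_i^\top x$ on $L$. Then
$$\|x\|^2=\frac{y_1^2+y_2^2-2gy_1y_2}{1-g^2},\qquad T_j=1-a_jy_1-b_jy_2,$$
and $\Pi$ is given by $y_1,y_2\ge-1$ and $T_j\ge0$. Let $\alpha=\max_\Pi y_1$ and $\beta=\max_\Pi y_2$. By symmetry, assume $\alpha\ge\beta$. Since $a_j,b_j\ge0$, the points $(-1,-1)$, $(\alpha,-1)$ and $(-1,\beta)$ lie in $\Pi$.

Some $T_j$ vanishes at $(\alpha,-1)$, and some $T_l$ vanishes at $(-1,\beta)$. We can choose $j\ne l$. Otherwise, one function would vanish at both points and all the others would be positive there. Then $\Pi$ would be the triangle on the three points above, and only one pair would be binding. Using a third binding pair and relabelling, we obtain
$$\alpha a_1=1+b_1,\qquad \beta b_2=1+a_2,\qquad \alpha a_3+\beta b_3\ge1.\tag{7}$$
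As $|a_j-b_j|\le\|e_j\|<1$, it follows that $\alpha,\beta>1$.

Suppose, for a contradiction, that $\Psi\le6$ on $\Pi$. We average $\Psi$ over two distributions.

*First distribution.* Give mass $1/(1+\alpha)$ to $(\alpha,-1)$ and the rest to $(-1,-1)$. Then $\mathrm Ey_1=0$ and $\mathrm Ey_1^2=\alpha$, so
$$\mathrm E\|x\|^2=\frac{1+\alpha}{1-g^2},\qquad \mathrm ET_j^2=(1+b_j)^2+\alpha a_j^2\ge1 .$$
We have $1-\|e_j\|^2\le(1+b_j-a_j)(1+a_j-b_j)\le(1+b_j)^2-a_j^2$. Together with (7), this gives
$$\frac{\mathrm ET_1^2}{1-\|e_1\|^2}\ge\frac{(1+b_1)^2+\alpha a_1^2}{(1+b_1)^2-a_1^2}=\frac{\alpha}{\alpha-1},$$
$$\frac{\mathrm ET_2^2}{1-\|e_2\|^2}\ge\frac{(1+b_2)^2-a_2^2}{(1+b_2-a_2)(1+a_2-b_2)}=\frac{\beta+1}{\beta-1}.$$
Also $a_3+b_3\ge1/\alpha$, so $\mathrm ET_3^2\ge\frac{\alpha}{1+\alpha}(1+a_3+b_3)^2\ge1+\frac1\alpha$. The other terms of $\Psi$ have non-negative means. Therefore
$$6\ge\frac{1+\alpha}{1-g^2}+\frac1\alpha+\frac1{\alpha-1}+\frac2{\beta-1}\ge f(\alpha)+\frac2{\beta-1},\tag{8}$$
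where $f(t)=1+t+\frac1t+\frac1{t-1}$.

The function $f$ increases on $[\frac73,\infty)$, while $f(t)+\frac2{t-1}$ decreases on $(1,\frac73]$. Suppose $\beta\le\frac73$. Whether $\alpha\ge\frac73$ or $\beta\le\alpha\le\frac73$, the right side of (8) is then at least $f(\frac73)+\frac32=\frac{505}{84}>6$. Hence
$$\alpha\ge\beta>\tfrac73 .$$

*Second distribution.* Give mass $1/(1+\alpha)$ to $(\alpha,-1)$, mass $1/(1+\beta)$ to $(-1,\beta)$, and the rest to $(-1,-1)$. Now $\mathrm Ey_1=\mathrm Ey_2=0$, $\mathrm Ey_1^2=\alpha$, $\mathrm Ey_2^2=\beta$ and $\mathrm Ey_1y_2=-1$. With $\sigma=\alpha+\beta>\frac{14}3$, we get
$$\mathrm E\|x\|^2=\frac{\sigma+2g}{1-g^2}\ge\sigma-\frac14,\tag{9}$$
because $(\sigma-\frac14)g^2+2g+\frac14\ge(2g+\frac12)^2\ge0$.

Each $T_j$ has mean $1$, so $\mathrm ET_j^2\ge1$. Moreover, $T_1$ and $T_2$ vanish with probabilities at least $1/(1+\alpha)$ and $1/(1+\beta)$, respectively. By the Cauchy–Schwarz inequality,
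$$\mathrm ET_1^2\ge1+\frac1\alpha,\qquad \mathrm ET_2^2\ge1+\frac1\beta.\tag{10}$$
Thus $6\ge\sigma-\frac14+\frac4\sigma$, which forces $\sigma<\frac{28}5$.

*Bounds on $\alpha$ and $g$.* If $\alpha\ge3$, then $\beta<\frac{13}5$, and (8) gives $6\ge f(3)+\frac54=\frac{73}{12}$, which is false. So $\alpha<3$. If $|g|\ge\frac13$, then (8) and $\beta\le\alpha$ give
$$6\ge\frac94+\frac98(\alpha-1)+\frac13+\frac3{\alpha-1}\ge\frac{31}{12}+2\sqrt{\frac{27}8}>6 .$$
So $|g|<\frac13<\frac1\alpha\le\frac1\beta$.

*Final estimate.* By (7),
$$\|e_1\|\ge-d_1^\top e_1=a_1+gb_1\ge a_1-\frac{b_1}\alpha=\frac1\alpha,$$
and likewise $\|e_2\|\ge1/\beta$. We return to the second distribution. By (10), the terms $j=1,2$ of $\Psi$ now have means at least $\frac1{\alpha-1}$ and $\frac1{\beta-1}$. For $j=3$, the Cauchy–Schwarz inequality and (7) give
$$\mathrm ET_3^2-1=\alpha a_3^2+\beta b_3^2-2a_3b_3\ge(\alpha-1)a_3^2+(\beta-1)b_3^2\ge\left(\frac{\alpha^2}{\alpha-1}+\frac{\beta^2}{\beta-1}\right)^{-1}\ge\frac19,$$
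since $t^2/(t-1)\le\frac92$ on $[\frac73,3]$. On the same interval, $t+\frac1{t-1}\ge\frac{37}{12}$. Combining these bounds with (9),
$$\mathrm E\Psi\ge\Big(\alpha+\frac1{\alpha-1}\Big)+\Big(\beta+\frac1{\beta-1}\Big)-\frac14+\frac19\ge\frac{217}{36}>6 .$$
This contradiction completes the proof. ∎

We can now prove the second theorem.

**Theorem 15 (Optimality over $\mathcal P$).** *Let $\mathbb S$ be a positive basis of $\mathbb R^n$ consisting of $s\ge2n-2$ unit vectors. Then $\operatorname{cm}(\mathbb S)\le\tau(n,s)^{-1/2}$, with equality if and only if $\mathbb S$ is an orthogonal image of $\mathring{\mathbb D}_{n,s}$. In particular, for $n\ge4$, the maximal cosine measure of a positive basis is*
$$\frac1{\sqrt{n+2}}\quad\text{if }s=2n-1,\qquad\qquad\frac1{\sqrt{n+4}}\quad\text{if }s=2n-2 .$$

*Proof.* By Lemma 10, we may assume that there are more than $q+1$ twin classes. Then Lemma 11 applies, and $\tau=q+6$. If at least three pairs are binding, Lemmas 13 and 14 give $R^2>\tau$.

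Otherwise, choose $q-2$ pairs that are not binding. For $I\in\mathcal I$, the orthogonal projection of $v_I$ onto $L$ lies in $\Pi$, by (6). So $e_j^\top v_I<1$ for each chosen pair, and $I$ cannot contain both indices of that pair. Take the chosen pairs as $A_1,\dots,A_{q-2}$, and split the other six indices into two triples $A_{q-1},A_q$ in any way. The block sizes can increase only at $j=q-2$, where the hypothesis of Proposition 7 has just been verified. Hence $\mathbb S$ is dominated. ∎

**Corollary 16 (Dimensions up to six).** *If $n\le6$ and $n+1\le s\le2n$, then the optimal positive bases over $\mathcal P$ are exactly the orthogonal images of $\mathring{\mathbb D}_{n,s}$.*

*Proof.* Lemma 10 covers $q\le2$, and Theorem 15 covers $q\ge n-2$. The only other case is $(n,s)=(6,9)$. There, any partition into three triples satisfies the hypothesis of Proposition 7, because all the $m_j$ are equal. ∎

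Table 1 lists the resulting values.

| $n$ | $s=n+1$ | $s=n+2$ | $s=n+3$ | $s=n+4$ | $s=n+5$ | $s=n+6$ |
|---|---|---|---|---|---|---|
| 3 | $1/3$ | $1/\sqrt5$ | $1/\sqrt3$ | – | – | – |
| 4 | $1/4$ | $1/\sqrt8$ | $1/\sqrt6$ | $1/2$ | – | – |
| 5 | $1/5$ | $1/\sqrt{13}$ | $1/3$ | $1/\sqrt7$ | $1/\sqrt5$ | – |
| 6 | $1/6$ | $1/\sqrt{18}$ | $1/\sqrt{12}$ | $1/\sqrt{10}$ | $1/\sqrt8$ | $1/\sqrt6$ |

**Table 1.** The maximal cosine measure over all positive bases of size $s$ in $\mathbb R^n$.

## 4 Conclusion

The basis $\mathring{\mathbb D}_{n,s}$, shown in [5] to be optimal over $\Omega^+$, is the unique optimum over $\Omega$ for every dimension and size (Corollary 9). Critical vectors cannot improve on it if they are short, or if the subspaces appear in order of non-decreasing dimension (Theorem 8).

Hare, Jarry-Bolduc and Planiden asked whether an optimal basis over $\mathcal P$ must have zero critical vectors and orthogonal subspaces. Both answers are yes when $s\ge2n-2$ (Theorem 15) and when $n\le6$ (Corollary 16).

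The smallest cases that we leave open over $\mathcal P$ are $(n,s)=(7,10)$ and $(7,11)$. Extending the method of Section 3.2 to smaller sizes would require an analogue of Lemma 14 for polytopes of higher dimension. Also, Lemma 11 uses the minimality of a positive basis, so Theorem 15 does not settle the conjecture of [1] for arbitrary sets of $2n-1$ or $2n-2$ unit vectors.
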